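# Pursuit-evasion games in spaces of different dimensions: curvature determines the local number of equally fast pursuers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pursuers flying in $\mathbb R^n$ and an evader confined to a smooth hypersurface, with equal maximum speeds and point capture. We determine exactly how many pursuers are needed in every sufficiently small compact arena around a point where the second fundamental form has locally constant rank. Such points form an open dense set. If $p$ principal curvatures are positive and $q$ are negative, the number is $\max\{1,n-1-p\}$ when the pursuers must stay on the side of the chosen normal, and $\max\{1,n-1-\max(p,q)\}$ when they may cross the hypersurface. The flat case gives the classical count of Besicovitch and Croft. The same number decides whether the optimal capture time stays bounded as the speed ratio decreases to one. For pursuers that may cross, we also obtain an upper bound in every codimension, the exact number for convex-concave graphs of any size, and a topological lower bound for closed hypersurfaces.

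## I. INTRODUCTION

Many pursuit-evasion (PE) games [1] oppose a player who flies to a player who is bound to the ground. Li, Wang and Xie [2] solved such a game for one pursuer in 3D space and an evader in a plane, and left games with several players for future work. Air-to-ground games have also been studied for perimeter defense [3] and active defense [4]. The pursuer of [2] wins because the speed ratio $\delta$ exceeds one, and its capture time tends to infinity as $\delta\downarrow1$. Over a plane, the extra dimension offers no shortcuts. Over curved ground it does, which raises the question of how far dimension can replace speed.

The critical case is $\delta=1$. One faster pursuer always wins by following the evader's track. Finitely many slower pursuers lose on any smooth patch of dimension at least two, as one sees by projecting onto a tangent space and using the evasion of Chernous'ko [5]. At equal speeds, Besicovitch showed that a man escapes from one lion in a disc [6]. Croft [7] showed that exactly $k$ lions are needed in a $k$-dimensional ball; see also [8], [9].

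Equal-speed games in which the evader has less room than the pursuers have been treated for special grounds. These include strictly convex hypersurfaces [10], the boundary of a Riemannian ball [11], and a cylinder [12]. To our knowledge, the literature gives no formula for the number of pursuers on a general hypersurface, even locally. The difficulty is curvature of mixed sign. An offset that shortens the pursuer's route for one heading of the evader lengthens it for another. Meanwhile, the evader may have no straight segments on which to imitate Besicovitch.

In this paper, we find the local formula in every dimension. Let the ground have dimension $k=n-1$, with $p$ positive and $q$ negative principal curvatures throughout a neighborhood of a point. In every sufficiently small compact arena around that point, the number of equally fast pursuers needed is
$$\max\{1,\,k-p\}\qquad\text{or}\qquad\max\{1,\,k-\max(p,q)\}.$$
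The first formula applies when the pursuers must stay on the side of the normal, and the second when they may cross the ground. Thus each principal direction that bends toward the pursuers saves exactly one of Croft's $k$ lions, until one is left. Pursuers with access to both sides can use the better side, but cannot combine the two savings.

The proof rests on two explicit strategies. Each pursuer averages the evader's velocity and flies on the inside of the turn that the ground imposes on this average. The evader makes frequent corrections of its heading, orthogonal to all lines of sight, which cancel the normal curvature of its path.

Section II sets up the game. Sections III and IV construct and verify the two strategies. Section V solves the game of kind and draws the consequence for the game of degree. Section VI gives examples, including large arenas, and Section VII concludes.

## II. GAME OF PLAYERS WITH DIFFERENT DIMENSIONS ON CURVED GROUND

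### A. Problem Formulation

An evader $E$ and $m\ge1$ pursuers $P_1,\dots,P_m$ move along Lipschitz paths in $\mathbb R^n$, with
$$\dot E=v,\qquad |v|\le1,\qquad |\dot P_i|\le\delta .\tag{1}$$
Capture occurs when $P_i(t)=E(t)$ for some $i$. We write $w_i=P_i-E$.

**Assumption 1.** The *ground* $M\subset\mathbb R^n$ is a smooth embedded submanifold of dimension $k$, where $1\le k<n$. The evader stays in a compact *arena* $K\subset M$.

**Assumption 2.** The pursuers stay in a set $\Omega$ of one of two types. For *permeable* ground, $\Omega=\mathbb R^n$. For *solid* ground, $k=n-1$ and $\Omega$ is a closed connected smooth domain with boundary $M$.

**Problem 1 (Game of kind).** For $\delta=1$, find the least number $c(K)\ge1$ of pursuers that can force capture from every initial state.

**Problem 2 (Game of degree).** Decide whether the optimal capture time of $m$ pursuers stays bounded as $\delta\downarrow1$.

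We take $\delta=1$ except when discussing Problem 2.

### B. Curvature of the ground

For $v\in T_xM$, let $\mathrm{II}_x(v)$ be the second fundamental form evaluated on $(v,v)$. It is the acceleration in $\mathbb R^n$ of the geodesic with velocity $v$. If $B(t)$ is a locally Lipschitz normal field along $E(t)$, the Weingarten identity gives
$$\langle\dot B,v\rangle=-\langle B,\mathrm{II}_E(v)\rangle\quad\text{a.e.}\tag{2}$$

When $k=n-1$, let $N$ be a local unit normal, pointing into $\Omega$ if the ground is solid. Then $\mathrm{II}(v)=Q(v)N$, where $Q(v)=\langle Sv,v\rangle$ and $S$ is the shape operator. Let $p$ and $q$ count the positive and negative eigenvalues of $S$. Let $T^+$ and $T^-$ be the sums of the eigenspaces with eigenvalues $\ge0$ and $\le0$, respectively. Thus $\dim T^+=k-q$ and $\dim T^-=k-p$. Define
$$\nu(x)=\begin{cases}k-p&\text{(solid)},\\ k-\max(p,q)&\text{(permeable)}.\end{cases}\tag{3}$$

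A point is *regular* if $S$ has constant rank near it. Since $p$ and $q$ are lower semicontinuous, regular points form an open dense set on which $p$ and $q$ are locally constant.

Put $\varphi(\zeta)=|S\zeta|^2$. Part (ii) of the next lemma quantifies the classical fact that, at constant rank, $\ker S$ is tangent to flat leaves.

**Lemma 1.** Let $x_0$ be regular. For every sufficiently small $r_0\in(0,1]$, there is $C\ge1$ such that the following hold on the compact set $U=\{x\in M:|x-x_0|\le2r_0\}$.

(i) $|Q(\zeta)|\le C|\zeta|^2$ for all tangent $\zeta$, and $\varphi(\zeta)\le C|Q(\zeta)|$ for $\zeta\in T^+\cup T^-$.

(ii) Along a unit-speed geodesic with velocity $v$,
$$\Big|\frac{d}{dt}\varphi(v)\Big|\le C\varphi(v),\qquad\Big|\frac{d}{dt}Q(v)\Big|\le C\varphi(v).$$

(iii) For solid ground, $\langle N(x),P-x\rangle\ge-C|P-x|^2$ for all $P\in\Omega$.

*Proof.* Part (i) follows by diagonalizing $S$. Part (iii) holds because $\mathbb R^n\setminus\Omega$ contains an open ball of fixed radius tangent to $M$ at each point of $U$.

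For (ii), the form $D(X,Y,Z)=\langle(\nabla_XS)Y,Z\rangle$ is symmetric by the Codazzi equation. The kernel of $S$ is a smooth bundle near $x_0$, and its sections $Y,Z$ satisfy
$$D(X,Y,Z)=-\langle\nabla_XY,SZ\rangle=0.$$
So $D$ vanishes whenever two of its arguments lie in $\ker S$. Let $v_1$ be the component of $v$ orthogonal to $\ker S$. Then $D(v,v,\cdot)=O(|v_1|)$ and $D(v,v,v)=O(|v_1|^2)$. Constant rank gives $|v_1|=O(|Sv|)$ uniformly on $U$. The two derivatives equal $2D(v,v,Sv)$ and $D(v,v,v)$, and the claim follows. ∎

### C. Differential game

The pursuers use *nonanticipative* strategies: their positions at time $t$ depend only on $E|_{[0,t]}$. They *win* from an initial state if one such strategy captures every evader path within a common finite time. The optimal capture time $V_\delta$ is the infimum of these guaranteed times.

The evader uses *stepwise* strategies. It observes the pursuers at finitely many instants in each bounded time interval, and commits to a path until the next observation. It *escapes* if such a strategy avoids capture forever. A stepwise strategy can be played against any nonanticipative strategy, one step after another. Escape therefore rules out every capturing strategy (compare [8, Section 2]).

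## III. PURSUIT GAME

Let $\Pi_x$ be the orthogonal projection onto $T_xM$. For $y\in\mathbb R^n$, define the normal vector
$$G(x,y)=\begin{cases}\mathrm{II}_x(\Pi_xy)&\text{(permeable)},\\ \max\{Q_x(\Pi_xy),0\}\,N(x)&\text{(solid)}.\end{cases}$$
A unit vector $v\in T_xM$ is *safe* if $G(x,v)=0$. On permeable ground, the safe vectors are the asymptotic directions.

We assign a unit vector $a_i\in\mathbb R^n$ to each pursuer and suppose:

**(H)** No safe vector at a point of $K$ is orthogonal to all of $a_1,\dots,a_m$.

Put $f(x,v)=\min\{1,\ 1-|v|^2+|G(x,v)|^2\}$. By (H) and compactness, there is $c_0\in(0,1]$ with
$$f(x,v)+\sum_{i=1}^m|\langle a_i,v\rangle|\ge c_0\qquad(x\in K,\ v\in T_xM,\ |v|\le1).\tag{4}$$
By smoothness, there is $L\ge1$ such that, for these $x,v$ and all $|y|\le1$,
$$|G(x,y)|\le L,\qquad|\mathrm{II}_x(\Pi_xy)-\mathrm{II}_x(v)|\le L|y-v|,\qquad\Big|\frac d{dt}G(E,y)\Big|\le L(1+|\dot y|).\tag{5}$$
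The last bound holds a.e. along every evader path, for every locally Lipschitz $y(t)$ in the unit ball.

Choose $R>0$ with $|x|\le R$ on $K$, and set
$$\varepsilon=\frac{c_0}{8m},\quad\rho=\frac\varepsilon R,\quad\gamma=\frac{\varepsilon}{2L^2},\quad\lambda_0=\min\Big\{\frac12,\frac1\rho,\frac\rho{54}\Big\},\quad Z_i=a_i-\rho E .$$
The strategy has three stages. We drop the index $i$ when discussing one pursuer.

*Deployment.* The pursuer goes to $a/\rho$ and waits until all the others have reached their own points.

*Approach.* It plays the radial strategy of the lion and man problem [6], in the form
$$P=E+sZ,\qquad\dot s=-\rho s/2,$$
from $s=1/\rho$ until $s=\lambda_0^3$. Since $|Z|\le2$, its speed is $|(1-\rho s)v+\dot sZ|\le1$.

*Attack.* Reset the clock. Starting from $\lambda(0)=\lambda_0$ and $y(0)=0$, it plays
$$P=E+\lambda^3(Z-\varepsilon y)+\gamma\lambda^2G(E,y),\qquad\lambda\dot y=v-y,\qquad\dot\lambda=-\theta,\tag{6}$$
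where
$$\theta=\begin{cases}1&\text{if }\langle a,v\rangle\ge2\varepsilon,\\ \gamma f(E,v)/12&\text{otherwise.}\end{cases}\tag{7}$$

Here $\lambda$ is an integral along the evader's past path, and $y$ solves a linear equation while $\lambda>0$. The strategy is therefore well defined and nonanticipative. The equation for $y$ keeps $|y|\le1$. Capture occurs if $\lambda$ reaches zero.

The normal term in (6) puts the pursuer on the inside of the predicted turn. The term $-\varepsilon\lambda^3y$ makes it cut across zigzags, which pays for errors in the prediction.

**Lemma 2.** During the attack, $|\dot P|\le1$ a.e.

*Proof.* Write $B=G(E,y)$, $b=G(E,v)$, $d=|v-y|$ and $\sigma=1-|v|^2$. Differentiating $w=P-E$ gives
$$\dot w=-\rho\lambda^3v-\varepsilon\lambda^2(v-y)-3\theta\lambda^2(Z-\varepsilon y)-2\gamma\theta\lambda B+\gamma\lambda^2\dot B.\tag{8}$$
We use three inequalities:
$$2\langle v,v-y\rangle=d^2+|v|^2-|y|^2\ge d^2-\sigma,$$
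$$\langle v,Z-\varepsilon y\rangle\ge\langle a,v\rangle-2\varepsilon,$$
$$2\langle B,\mathrm{II}(v)\rangle\ge|B|^2+|b|^2-L^2d^2.$$
When $B=\mathrm{II}(\Pi y)$, the third follows by expanding $|B-\mathrm{II}(v)|^2$ and using (5). In the remaining case the ground is solid and $Q(\Pi y)<0$. Then $B=0$ and $|b|\le|Q(v)-Q(\Pi y)|\le Ld$, so the inequality holds again.

Since $B\perp v$, these inequalities and (2) yield
$$\frac{2\langle v,\dot w\rangle}{\lambda^2}\le-2\rho\lambda(1-\sigma)-\varepsilon d^2+\varepsilon\sigma-6\theta(\langle a,v\rangle-2\varepsilon)-\gamma|B|^2-\gamma|b|^2+\gamma L^2d^2.\tag{9}$$

Next, we have $\rho\lambda\le1$, $\varepsilon d\le1/4$, $\theta\le1$, $|Z-\varepsilon y|\le5/4$ and $\gamma L\le1$. Hence (5) and (8) give
$$|\dot w|\le6\lambda^2+2\gamma\lambda|B|+\gamma L\lambda d .$$
Using $\lambda\le\rho/54$ and $\gamma\le1/16$, we obtain
$$\frac{|\dot w|^2}{\lambda^2}\le108\lambda^2+12\gamma^2|B|^2+3\gamma^2L^2d^2\le2\rho\lambda+\gamma|B|^2+\gamma L^2d^2.\tag{10}$$

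Now $|\dot P|^2-1=-\sigma+2\langle v,\dot w\rangle+|\dot w|^2$. When (9) and (10) are added, the terms in $|B|^2$ cancel. So do those in $d^2$, because $2\gamma L^2=\varepsilon$. Since $\lambda^2(2\rho\lambda+\varepsilon+\gamma)\le1$, we conclude that
$$|\dot P|^2-1\le-\lambda^2\big[\gamma(\sigma+|b|^2)+6\theta(\langle a,v\rangle-2\varepsilon)\big].$$
In the first case of (7), both terms in the bracket are nonnegative. In the second case, the first term is at least $\gamma f$ and the second is at least $-\gamma f$. ∎

**Lemma 3.** If (4) holds, the attack ends in capture within time
$$T_*=\frac2{c_0}\Big(\frac{12\lambda_0}\gamma+2m(\lambda_0+R)\Big).$$

*Proof.* Suppose there is no capture on $[0,T]$. Then $\int_0^T\theta_i\,dt<\lambda_0$ for every $i$. Since $\theta_i\ge\gamma f/12$, we have $\int_0^Tf\,dt<12\lambda_0/\gamma$.

By (7), $\max\{\langle a_i,v\rangle,0\}\le2\varepsilon+\theta_i$. Also $|E(T)-E(0)|\le2R$. The identity $|z|=2\max\{z,0\}-z$ then gives
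$$\int_0^T|\langle a_i,v\rangle|\,dt\le4\varepsilon T+2\lambda_0+2R .$$
Integrating (4) and using $4m\varepsilon=c_0/2$, we find $T<T_*$. ∎

**Theorem 1 (Pursuit).** Let $\delta=1$.

(a) On permeable ground of any codimension, $m$ pursuers win from every initial state on every compact arena for which (H) holds.

(b) Let $x_0$ be any point of a solid or permeable hypersurface. There is $R>0$ such that $\max\{1,\nu(x_0)\}$ pursuers win from every initial state on every compact arena within distance $R$ of $x_0$.

*Proof.* Part (a) follows from Lemmas 2 and 3. For (b), take $x_0=0$ and $N(x_0)=e_n$.

For permeable ground, choose the orientation so that $p\ge q$. In both cases we then have $\nu(x_0)=\dim T^-$. Let $b_1,\dots,b_\nu$ be an orthonormal basis of $T^-$ at $0$, and put $a_i=(b_i+e_n)/\sqrt2$. If $\nu=0$, use the single vector $a_1=e_n$.

A unit tangent vector at $0$ that is orthogonal to all $a_i$ has $Q>0$, so it is not safe. By continuity and compactness, (H) holds on a compact neighborhood of $0$ in $M$. Fix $c_0$, $L$ and $\varepsilon$ for this neighborhood; they remain valid as $R$ decreases. This settles the permeable case.

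For solid ground, we must also check that the pursuers stay in $\Omega$. Near $0$, the set $\Omega$ is the epigraph of a function with slope at most $1/3$. Consider the convex cone $\Gamma=\{z:z_n\ge|z|/3\}$. There is $R_1>0$ such that $N(x)\in\Gamma$ and $x+z\in\Omega$ whenever $x\in M$, $z\in\Gamma$ and $|x|,|z|\le R_1$.

For $|y|\le1$, the vector $Z_i-\varepsilon y$ has norm at most $5/4$ and last coordinate at least $1/\sqrt2-1/4>5/12$. It therefore lies in $\Gamma$. Take $R\le\varepsilon R_1/2$. Then every offset $w_i$ of the approach and the attack lies in $\Gamma$ and has norm at most $2R/\varepsilon\le R_1$, so $P_i\in\Omega$. In particular, the deployment points lie in $\Omega$. They can be reached in finite time because $\Omega$ is a connected smooth domain. ∎

## IV. EVASION GAME

In this section $k=n-1$. On flat ground, a straight run orthogonal to all $w_i$ cannot be intercepted. We first extend this classical observation to paths that bend and change heading.

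**Lemma 4.** Let $\xi:[0,\tau]\to\mathbb R^n$ be piecewise smooth, with finitely many jumps and $|\xi|\ge1$. Let $\dot E=\xi/|\xi|$, and let $w=P-E$ for a pursuer of speed at most one. Suppose that:

1. $\xi(0)\perp w(0)$, and each jump of $\xi$ is orthogonal to $w$ at the time of the jump;
2. $\langle\dot\xi,w\rangle\le\Lambda|w|^2+\kappa$ between jumps, where $\Lambda,\kappa\ge0$;
3. $(\Lambda+8)\tau\le1$ and $\kappa\tau<|w(0)|^2$.

Then $w\ne0$ on $[0,\tau]$.

*Proof.* Put $A(t)=1+(\Lambda+8)t\le2$ and
$$\ell=A|w|^2-\langle\xi,w\rangle .$$
By condition 1, $\ell$ is continuous and $\ell(0)=|w(0)|^2$. From $|\dot E+\dot w|\le1=|\dot E|$ we get $-\langle\xi,\dot w\rangle\ge|\dot w|^2/2$. Therefore, a.e.,
$$\dot\ell\ge8|w|^2-4|w||\dot w|+\tfrac12|\dot w|^2-\kappa\ge-\kappa .$$
So $\ell>0$ throughout, which excludes $w=0$. ∎

**Remark 1.** The inequality $\ell>0$ says that the point $E+\xi/(2A)$ is closer to $E$ than to $P$. In the isochron language of [2], the evader keeps an aim point in its dominant region. Here that region is taken in $\mathbb R^n$, and the aim point need not lie on the ground.

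The next lemma lets the evader survive for a fixed time, however close the pursuers are, while barely advancing in a prescribed direction.

**Lemma 5.** Let $x_0$ be a regular point in the interior of $K$ relative to $M$, and let $m<\nu(x_0)$. Choose $r_0$ and $C$ as in Lemma 1, with $U\subset K$ and $p,q$ constant on $U$. Suppose that
$$|E(0)-x_0|\le r_0,\qquad w_i(0)\ne0\ \text{ for all }i,\qquad0<\tau\le\tau_0:=\min\{r_0,1/(9C^2)\}.$$
For every $r\in\mathbb R^n$ with $|r|\le1$, the evader has a stepwise strategy that avoids capture on $[0,\tau]$ and satisfies $\langle\dot E,r\rangle\le C\tau$ a.e.

*Proof.* Every path below has length at most $r_0$, so it stays in $U$.

*Solid ground.* Since $\dim T^->m$, there is a unit vector $u\in T^-$ orthogonal to all $w_i(0)$. Choose its sign so that $\langle u,r\rangle\le0$. The evader follows the geodesic with initial velocity $u$. By Lemma 1, $\varphi(v)\le2\varphi(u)$ on $[0,\tau]$, and hence
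$$Q(v(t))\le-\varphi(u)/C+2Ct\,\varphi(u)\le0 .$$
For $\xi=v$, parts (i) and (iii) of Lemma 1 now give
$$\langle\dot\xi,w_i\rangle=Q(v)\langle N,w_i\rangle\le C^2|w_i|^2 .$$
Lemma 4 applies with $\Lambda=C^2$ and $\kappa=0$. Finally, $|v-u|\le C\tau$ gives the bound on $\langle\dot E,r\rangle$.

*Permeable ground.* Now both $T^+$ and $T^-$ have dimension greater than $m$. At any instant, each contains a unit vector orthogonal to all $w_i$. Thus $Q$ is not definite on the space of tangent vectors orthogonal to all $w_i(0)$. Choose a unit vector $u$ in this space with $Q(u)=0$ and $\langle u,r\rangle\le0$.

**Step 1: parameters.** Set
$$g=\tau u-r,\qquad\xi_0=4u/\tau,\qquad\alpha_0=\frac1{1+\varphi(\xi_0)}.$$
Then $|g|\le2$ and $\langle g,\xi_0\rangle\ge4$. Divide $[0,\tau]$ into equal steps of length $h$, with endpoints $t_j=jh$. Take $h$ so small that $\mu=8Ch/\alpha_0$ satisfies
$$2\mu\tau\le1,\qquad\mu^2\tau<\min_i|w_i(0)|^2.\tag{11}$$
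Put $\alpha_j=\alpha_0(1+4C^2h)^{-j}$. For $t_j\le\tau$ we have $\alpha_j\ge\alpha_0e^{-4C^2\tau}\ge\alpha_0/2$.

We construct tangent vectors $\xi_j$ at $E(t_j)$ such that
$$Q(\xi_j)=0,\qquad\Phi_j:=\langle g,\xi_j\rangle-\alpha_j\varphi(\xi_j)\ge3-2\mu t_j.\tag{12}$$
This holds for $j=0$.

**Step 2: motion.** Assume (12), and write $\varphi_j=\varphi(\xi_j)$. Then
$$2|\xi_j|\ge\langle g,\xi_j\rangle\ge2+\alpha_0\varphi_j/2,$$
so $|\xi_j|\ge1$ and $\varphi_j/|\xi_j|\le4/\alpha_0$.

On $[t_j,t_{j+1})$, the evader follows the unit-speed geodesic in direction $\xi_j$, and we set $\xi=|\xi_j|\dot E$. By Lemma 1(ii) and homogeneity,
$$\varphi(\xi)\le(1+2Ch)\varphi_j,\qquad|Q(\xi)|\le2Ch\varphi_j,\qquad|\dot\xi|=\frac{|Q(\xi)|}{|\xi_j|}\le\mu.\tag{13}$$
In particular, $\langle g,\xi\rangle\ge3-2\mu t_{j+1}>0$ throughout the step. By the definition of $g$, this gives $\langle\dot E,r\rangle\le\tau$.

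**Step 3: correction.** Let $\bar\xi$ be the value of $\xi$ at the end of the step, and let $e=Q(\bar\xi)$. If $e=0$, put $\xi_{j+1}=\bar\xi$; then (13) gives (12) for $j+1$.

Otherwise choose a unit vector $\zeta$ orthogonal to all $w_i(t_{j+1})$, in $T^-$ if $e>0$ and in $T^+$ if $e<0$.

If $Q(\zeta)=0$, then $\varphi(\zeta)=0$. By Lemma 1(ii), the geodesics in the directions $\pm\zeta$ are straight segments. Choose the sign for which the velocity has nonpositive inner product with $r$. The evader follows this segment until time $\tau$, and the construction stops.

If $Q(\zeta)\ne0$, its sign is opposite to that of $e$. The equation
$$Q(\bar\xi+s\zeta)=e+2s\langle S\bar\xi,\zeta\rangle+s^2Q(\zeta)=0$$
then has roots $s_-<0<s_+$, with $|s_-s_+|=|e|/|Q(\zeta)|$. Give the roots the probability weights that make their mean zero. Their second moment is then $|s_-s_+|$.

With these weights, the average of $\langle g,\bar\xi+s\zeta\rangle$ is $\langle g,\bar\xi\rangle\ge\langle g,\xi_j\rangle-2\mu h$. By Lemma 1(i) and (13), the average of $\varphi(\bar\xi+s\zeta)$ is
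$$\varphi(\bar\xi)+|e|\frac{\varphi(\zeta)}{|Q(\zeta)|}\le\varphi(\bar\xi)+C|e|\le(1+4C^2h)\varphi_j .$$
As in the method of conditional expectations, at least one root does as well as the average. For that root, $\xi_{j+1}=\bar\xi+s\zeta$ satisfies $\Phi_{j+1}\ge\Phi_j-2\mu h$. This proves (12) for $j+1$.

**Step 4: no capture.** The initial value and every jump of $\xi$ are orthogonal to the current $w_i$. By (13),
$$\langle\dot\xi,w_i\rangle\le\mu|w_i|\le|w_i|^2+\mu^2 .$$
By (11), Lemma 4 applies with $\Lambda=1$ and $\kappa=\mu^2$, up to time $\tau$ or up to the start of the final straight segment. On that segment, if there is one, it applies again with $\xi=\dot E$ and $\Lambda=\kappa=0$. ∎

**Theorem 2 (Evasion).** Let $\delta=1$ and let $M$ be a solid or permeable hypersurface. Suppose the evader starts at a regular point $x_0$ in the relative interior of $K$, and no pursuer starts there. If $m<\nu(x_0)$, the evader escapes.

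*Proof.* We use Besicovitch's choice of time intervals [6]. Take $\tau_l=1/(l+l_0)$ for $l\ge1$, with $l_0$ so large that
$$\tau_l\le\tau_0,\qquad(2C+1)\sum_{l\ge1}\tau_l^2\le r_0^2 .$$
If the $l$-th interval starts at a point $x$, apply Lemma 5 with $\tau=\tau_l$ and $r=x-x_0$. Throughout this interval,
$$|E-x_0|^2=|r|^2+2\langle r,E-x\rangle+|E-x|^2\le|x-x_0|^2+(2C+1)\tau_l^2 .$$
By induction, the evader stays within distance $r_0$ of $x_0$ and is not captured, so the lemma can always be applied again. Since $\sum\tau_l=\infty$, it survives forever. ∎

## V. PE GAME

### A. Game of kind

The two bounds meet at every regular point.

**Theorem 3 (Number of pursuers).** Let $\delta=1$, and let $x_0$ be a regular point of a smooth hypersurface in $\mathbb R^n$, with $p$ positive and $q$ negative principal curvatures. There is $R>0$ such that every compact arena $K$ within distance $R$ of $x_0$, with nonempty interior in $M$, satisfies
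$$c(K)=\begin{cases}\max\{1,\ n-1-p\}&\text{for solid ground},\\ \max\{1,\ n-1-\max(p,q)\}&\text{for permeable ground}.\end{cases}$$
This many pursuers win from every initial state. Against fewer, the evader escapes from every interior point of $K$ that is not initially occupied by a pursuer.

*Proof.* Take $R$ from Theorem 1(b). Decrease it so that all points of $M$ within distance $R$ of $x_0$ are regular and have the same $p$ and $q$. Theorem 1(b) gives the upper bound, and Theorem 2 gives the lower bound. ∎

### B. Game of degree

We return to faster pursuers, as in [2]. For $\delta>1$, the time $V_\delta$ is finite for every $m\ge1$. Its behavior near $\delta=1$ is governed by the same count.

**Theorem 4 (Capture time).** Let $K$ be as in Theorem 3. Fix an initial state with the evader at an unoccupied interior point of $K$. If $m\ge c(K)$, then $\sup_{\delta\ge1}V_\delta<\infty$. If $m<c(K)$, then $V_\delta\to\infty$ as $\delta\downarrow1$.

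*Proof.* In the first case, $V_\delta\le V_1<\infty$.

For the second, we use the limiting argument of [8, Lemma 3]. Suppose the claim fails. Then there are $T<\infty$, ratios $\delta_j\downarrow1$, and strategies $P^j[\cdot]$ with speed bound $\delta_j$ that capture by time $T$. Fix a nonprincipal ultrafilter on the indices $j$, and let $P[E](t)$ be the limit of $P^j[E](t)$ along it. This strategy is nonanticipative, stays in $\Omega$, and has speed at most one.

For a fixed evader path, let $t_j\le T$ be the capture times and $i_j$ the indices of the capturing pursuers. Let $t$ and $i$ be their limits along the ultrafilter. Since
$$|P^j_{i_j}(t)-E(t)|\le(\delta_j+1)|t-t_j|,$$
we get $P_i(t)=E(t)$. So $m$ pursuers win at $\delta=1$, contrary to Theorem 3. ∎

## VI. EXAMPLES

**Example 1 (Terrain in 3D space).** Table I lists the values given by Theorem 3 for $n=3$, with the normal pointing upward. For instance, one eagle catches an equally fast hare in a small arena on a mountain pass, whereas two are needed on a hilltop.

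| Ground | $(p,q)$ | Solid | Permeable |
|---|---|---|---|
| Bowl | $(2,0)$ | 1 | 1 |
| Cylindrical valley | $(1,0)$ | 1 | 1 |
| Pass | $(1,1)$ | 1 | 1 |
| Plane | $(0,0)$ | 2 | 2 |
| Cylindrical ridge | $(0,1)$ | 2 | 1 |
| Hilltop | $(0,2)$ | 2 | 1 |

*Table I. Number of equally fast pursuers needed in a small arena.*

In the remaining examples the ground is permeable.

**Example 2 (Escape without straight segments).** For $x,y\in\mathbb R^j$, consider the graph
$$z=|x|^2-|y|^2+(|x|^2+|y|^2)^2$$
in $\mathbb R^{2j+1}$. It contains no straight segment, because the right side has degree four on every line. Nevertheless, $p=q=j$ at the origin. The evader therefore escapes from $j-1$ pursuers inside any neighborhood of the origin.

**Example 3 (Arenas of any size).** Let $M$ be a smooth graph $z=F(x,y)$, with $x\in\mathbb R^p$, $y\in\mathbb R^q$ and $p\ge q\ge1$. Suppose $F_{xx}$ is positive definite and $F_{yy}$ is negative definite everywhere. Then $c(K)=q$ for every compact $K\subset M$ with nonempty relative interior.

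Indeed, a nonzero tangent vector with $\dot y=0$ is not asymptotic. So (H) holds for the $q$ coordinate vectors of $y$, and Theorem 1(a) applies. The Hessian of $F$ has signature $(p,q)$ everywhere, so Theorem 2 gives the matching lower bound.

**Example 4 (Closed hypersurfaces).** Let $K=M\subset\mathbb R^{k+1}$ be compact without boundary. Then
$$H_j(M;\mathbb Z)\ne0\quad\Longrightarrow\quad c(M)\ge\min\{j,k-j\}.$$
To see this, take a height function that is a Morse function on $M$. It has a critical point of index $j$ [13]. At that point $S$ is invertible and $\{p,q\}=\{j,k-j\}$, so Theorem 2 applies.

In particular, every embedding of the $k$-torus in $\mathbb R^{k+1}$ needs at least $\lfloor k/2\rfloor$ pursuers. In contrast, the product of $k$ round circles in $\mathbb R^{2k}$ has no asymptotic direction, so one pursuer suffices by Theorem 1(a).

## VII. CONCLUSIONS

At equal speeds, the number of flying pursuers needed in a small arena around a regular point of a hypersurface depends only on the signs of the principal curvatures. We determined this number for solid and permeable ground, gave explicit strategies for both sides, and showed that it controls the capture time as the speed advantage vanishes.

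For a general large arena, Theorem 2 gives a lower bound and, on permeable ground, Theorem 1(a) gives an upper bound. We have not shown that they agree. The exact number also remains open at general nonregular points and in higher codimension.

## REFERENCES

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] S. Li, C. Wang and G. Xie, "Pursuit-evasion differential games of players with different speeds in spaces of different dimensions," arXiv:2202.13522.

[3] E. S. Lee, D. Shishika and V. Kumar, "Perimeter-defense game between aerial defender and ground intruder," arXiv:2012.14980.

[4] T. Zhao, Z. Ji and L. Zhao, "Three-dimensional active defense of a surface target," arXiv:2611.39327.

[5] F. L. Chernous'ko, "A problem of evasion from many pursuers," *J. Appl. Math. Mech.*, vol. 40, 1976.

[6] J. E. Littlewood, *Littlewood's Miscellany*, B. Bollobás, Ed. Cambridge University Press, 1986, pp. 114–117.

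[7] H. T. Croft, "'Lion and man': a postscript," *J. London Math. Soc.*, vol. 39, pp. 385–390, 1964.

[8] B. Bollobás, I. Leader and M. Walters, "Lion and man – can both win?" arXiv:0909.2524.

[9] V. Iršič, B. Mohar and A. Wesolek, "Cops and Robber game in higher-dimensional manifolds with spherical and Euclidean metric," arXiv:2211.02290.

[10] A. Sh. Kuchkarov and B. B. Rikhsiev, "A pursuit problem under phase constraints," *Autom. Remote Control*, vol. 62, 2001.

[11] A. Sh. Kuchkarov, "A simple pursuit–evasion problem on a ball of a Riemannian manifold," *Math. Notes*, vol. 85, pp. 190–197, 2009.

[12] A. Sh. Kuchkarov, M. H. Risman and A. H. Malik, "Differential games with many pursuers when evader moves on the surface of a cylinder," *ANZIAM J.*, vol. 53, pp. E1–E20, 2012.

[13] J. Milnor, *Morse Theory*. Princeton University Press, 1963.
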